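# Compressing Orthant Comparability: The Optimal Constant without Side Information and a Conditional Computational Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan (2026) compressed every realizable sample of orthant comparability in dimension $d$ to at most $d-1$ examples without side information, and left the minimum size undetermined. We prove that the minimum is $\alpha d+\Theta(\log d)$, where $\alpha\approx0.2271$ solves $H(\alpha)+\alpha=1$ and $H$ is binary entropy. More generally, every class of at most $2^n$ concepts on a finite domain $X$ compresses to $\alpha n+O(\log n+\log\log|X|)$ labelled examples. When $\log\log|X|=o(n)$, this improves the classical halving bound $n$ by the best possible constant factor. Proper reconstruction of orthant comparability needs $(d-2)/4$ examples, which is tight up to $O(\log d)$ when negative examples have support at most two.

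These upper bounds place no limit on computation. If random NAE-4-SAT is hard to refute at every constant density, no polynomial-time scheme achieves a constant below $1/3$. Feige's random 3-SAT hypothesis, for randomized algorithms, excludes constants below $1/4$. Conversely, for every $\eta>0$ and large $d$, a zero-error scheme running in expected polynomial time retains at most $(1/2+\eta)d$ examples. It retains at most $(1/3+\eta)d$ once the number of distinct sign patterns in the sample is a sufficiently large multiple of $d$.

**Keywords:** comparability learning, sample compression, random coding, proper reconstruction, random constraint satisfaction

## 1 Introduction

Reversing some coordinates of a product of $d$ chains gives a partial order. The associated orthant comparability concept says whether two points are comparable in that order. Pan (2026) studied the class $\mathcal C_d$ of these concepts. Its VC dimension, optimal mistake bound and binary logarithm of cardinality all equal $d-1$. The closure of at most $d-1$ positive examples reconstructs any realizable sample in polynomial time, although finding a consistent member of the class is NP-hard. Pan explicitly makes no claim that this compression size is minimal. We determine how far it can be lowered.

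**Main result.** Logarithms are binary. Let $\alpha\approx0.2271$ be the root in $(0,1/2)$ of $H(\alpha)+\alpha=1$. Throughout, reconstruction receives an unordered set of labelled examples and nothing else.

(i) *Optimal size.* The least size of a compression scheme for $\mathcal C_d$ is $\alpha d+\Theta(\log d)$ (Theorem 3.5). The upper bound follows from a scheme of size $\alpha n+O(\log n+\log\log|X|)$ for any class of at most $2^n$ concepts on a finite domain $X$ (Theorem 3.4).

(ii) *An unconditional proper–improper separation.* Every proper scheme has size at least $(d-2)/4$. On samples whose negative supports have size at most two, the optimal proper size is $d/4+O(\log d)$ (Theorem 4.1).

(iii) *A conditional computational gap.* For fixed $C\ge4$, samples with at least $Cd$ distinct sign patterns compress to $d/\log C+O(\log d)$ examples. If random NAE-4-SAT is hard to refute, efficient schemes cannot guarantee $(1/3-\eta)d$ on these samples, however large $C$ is. Hardness of refuting random 3-SAT gives the same conclusion with $1/4$, which still exceeds $\alpha$ (Theorem 5.2).

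(iv) *Efficient schemes.* Size $(1/2+\eta)d$ is attainable in expected polynomial time. For $C$ large in terms of $\eta$, samples with at least $Cd$ distinct patterns need only $(1/3+\eta)d$ examples, matching (iii) in that regime (Theorem 6.2).

**Scope.** All results concern realizable samples and count retained examples. We do not improve the PAC guarantee of the closure learner. Over all samples, our bounds leave the efficient constant between $1/3$ (conditionally) and $1/2$.

### 1.1 Related work and contribution boundaries

Compression schemes are due to Littlestone and Warmuth (1986). Floyd and Warmuth (1995) give the halving scheme, of size at most $\log|\mathcal C|$, and a counting lower bound of one fifth of the VC dimension. Our lower bound in (i) is their count, evaluated more precisely. The new part is the matching upper bound.

Pálvölgyi and Tardos (2020) observe that the full Boolean cube can be compressed below its dimension. Counts of labelled subsets also govern matching-based models of teaching (Mansouri et al., 2022; Simon and Telle, 2025). A teacher chooses one set per concept from the whole domain, whereas a compression scheme must serve every partial sample from within that sample.

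For VC dimension $v$, Cai et al. (2026) obtain schemes with $O(v^2\log^2v)$ examples and additional bits. That bound is stronger than Theorem 3.4 when $v$ is small, and weaker when $v$ is proportional to $\log|\mathcal C|$, as it is here. Hanneke and Shaeiri (2026) separate stable from unrestricted compression. We do not claim that our schemes are stable.

The component description of positive version spaces, and the reading of negative examples as not-all-equal (NAE) clauses, come from Pan (2026). The use of random formulas against improper algorithms follows Feige (2002) and Daniely et al. (2013). Lemma 5.3 adapts the counting bound for approximate membership of Carter et al. (1978). Section 6 uses Goemans–Williamson rounding and the idea behind wet paper codes (Fridrich et al., 2005): a message can be carried by a choice among options that the receiver never sees.

## 2 Preliminaries

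### 2.1 Patterns and the hypothesis class

The *pattern* of two distinct points $x,y$ is the vector $z=(\operatorname{sgn}(y_i-x_i))_{i\le d}$, taken up to negation. There are fewer than $3^d$ patterns. All of them occur, since each chain is assumed to have at least two elements. For a *direction* $\sigma\in\{-1,1\}^d$,

$$h_\sigma(z)=1\iff \sigma_iz_i\text{ is constant on }\operatorname{supp}z .$$

The class $\mathcal C_d=\{h_\sigma\}$ has $2^{d-1}$ members. We regard samples as sets of labelled patterns, so $|S|$ counts distinct patterns. Upper bounds transfer to samples of pairs by keeping one pair for each pattern. Lower bounds transfer by fixing one representative of each pattern.

Write $\mathcal V(J)$ for the set of concepts fitting a sample $J$. If $J$ consists of positive examples, its *components* are those of the hypergraph on $[d]$ formed by its supports, including isolated coordinates. Let $\operatorname{rk}_J(z)$ be one less than the number of components meeting $\operatorname{supp}z$.

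**Lemma 2.1 (Component form; Pan, 2026)** *Let $J$ be a realizable positive sample with $c$ components. The directions fitting $J$ are parametrised, in polynomial time, by free signs $u_1,\dots,u_c$. Each pattern $z$ is either rejected by all these directions, or accepted exactly when certain literals $\pm u_t$, on $\operatorname{rk}_J(z)+1$ distinct variables, are all equal.*

**Proof** Propagate signs through each component to find one direction $a$ fitting $J$. The others are $\sigma_i=a_iu_{t(i)}$, where $t(i)$ is the component of $i$. If $a_iz_i$ takes both signs within one component, $z$ is always rejected. Otherwise $\sigma_iz_i$ is a single literal on each component meeting the support. ■

### 2.2 Compression schemes

A *scheme of size $k$* consists of a reconstruction map $\rho$, from sets of labelled examples to Boolean predictors, and a compressor. For each realizable sample $S$, the compressor returns $K\subseteq S$ such that $|K|\le k$ and $\rho(K)$ fits $S$.

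The scheme is *proper* if $\rho$ takes values in the class. It is *efficient* if $\rho(K)(z)$ is computable in deterministic polynomial time and the compressor runs in expected time polynomial in $d$ and $|S|$. The compressor may use private coins, but its answer must always be correct.

For $0<k<m$ we use the standard estimates

$$\frac{2^{mH(k/m)}}{\sqrt{8k}}\le\binom mk\le 2^{mH(k/m)}\sqrt{\frac{m}{2\pi k(m-k)}} . \tag{1}$$

Put $\psi(x)=H(x)+x-1$. This function is concave, with $\psi(\alpha)=0$ and $\psi(1/2)=1/2$. Hence $\psi(x)\ge x-\alpha$ on $[\alpha,1/2]$.

## 3 Optimal compression of finite classes

Let $\mathcal C\subseteq\{0,1\}^X$ have at most $2^n$ members, where $n\ge2$ is an integer and $4\le|X|<\infty$.

### 3.1 Random reconstruction

Suppose that each realizable $K$ is assigned a distribution $Q_K$ on predictors fitting $K$. Write $Q_K(S)$ for the probability that its predictor fits $S$.

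**Lemma 3.1 (Fixing the reconstruction)** *There is a map $\rho$, with each $\rho(K)$ in the support of $Q_K$, with the following property. If $S$ is realizable, $1\le k\le m=|S|$, and*

$$\sum_{K\subseteq S,\ |K|=k}Q_K(S)\ge m\ln(8|X|),$$

*then $\rho(K)$ fits $S$ for some $k$-subset $K$ of $S$.*

**Proof** Draw the values $\rho(K)\sim Q_K$ independently. A pair $(S,k)$ satisfying the hypothesis fails with probability at most $(8|X|)^{-m}$. There are at most $m(2|X|)^m$ pairs with $|S|=m$. The total failure probability is therefore at most $\sum_{m\ge1}m4^{-m}<1$. ■

The next lemma is the main step. If random examples from $S$ shrink the version space quickly, a random consistent concept is a good guess. If at some stage they do not, then their individual labels are predictable at that stage.

**Lemma 3.2 (Three reconstruction rules)** *The distributions $Q_K$ can be chosen so that, for every realizable $S$ of size $m$ and every $1\le k\le m$, a uniform $k$-subset $K\subseteq S$ satisfies*

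$$\mathbb E\,Q_K(S)\ge\frac1{3k}\,2^{-(1-k/m)\min\{m,n\}} .$$

**Proof** For $|K|=k\ge1$, let $Q_K$ keep the labels of $K$. It labels the other points by one of three rules, chosen uniformly.

(a) Use independent fair coins.

(b) Use a single uniform member of $\mathcal V(K)$.

(c) Choose $t\in\{0,\dots,k-1\}$ uniformly, then a uniform $t$-subset $J\subseteq K$. Label each point by its own independent uniform member of $\mathcal V(J)$.

Rule (a) fits $S$ with probability $2^{-(m-k)}$, which proves the claim for $m\le n$.

For $m>n$, put $I(J)=\log(|\mathcal C|/|\mathcal V(J)|)$, so that $I(\varnothing)=0$ and $I(S)\le n$. List $S$ in uniformly random order $z_1,\dots,z_m$. Set $K_t=\{z_1,\dots,z_t\}$ and

$$\beta_t=\mathbb E\,[I(K_{t+1})-I(K_t)].$$

Suppose first that $\beta_t\ge n/m$ for every $t<k$. Rule (b), applied to $K_k$, succeeds with probability $2^{-(I(S)-I(K_k))}$. Since $\mathbb E\,I(K_k)\ge kn/m$, Jensen's inequality bounds its mean success probability below by $2^{-(1-k/m)n}$.

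Otherwise fix $t<k$ with $\beta_t<n/m$. Rule (c) selects this $t$ with probability $1/k$, and then $(J,K)$ has the law of $(K_t,K_k)$. Its success probability is $2^{-Y}$, where

$$Y=\sum_{i>k}\bigl(I(K_t\cup\{z_i\})-I(K_t)\bigr).$$

Each pair $(K_t,z_i)$ in this sum has the law of $(K_t,z_{t+1})$. Thus $\mathbb EY=(m-k)\beta_t\le(1-k/m)n$, and Jensen's inequality applies again. ■

By the two lemmas, one fixed map $\rho$ compresses every realizable sample of size $m$ to $k$ examples whenever

$$\binom mk2^{-(1-k/m)\min\{m,n\}}\ge3km\ln(8|X|). \tag{2}$$

**Lemma 3.3 (Longer samples)** *For $4\le k\le n$, the quantity $m^{-1}\binom mk2^{-(1-k/m)n}$ is increasing in the integer $m\ge n$.*

**Proof** The natural logarithm of the ratio of consecutive values is

$$\ln\frac m{m+1-k}-\frac{nk\ln2}{m(m+1)}\ge\frac{k-1-k\ln2}{m}>0. \qquad ■$$

### 3.2 The optimal constant

**Theorem 3.4 (Compression of finite classes)** *Every class of at most $2^n$ concepts on a finite domain $X$ has a scheme of size $\alpha n+O(\log n+\log\log|X|)$, with an absolute implied constant.*

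**Proof** Put $r=2\log(6n^3\ln(8|X|))$ and $k=\lceil\alpha n+r\rceil\ge4$. If $2k>n$, then $n=O(r)$, and the halving scheme of size at most $n$ suffices (Floyd and Warmuth, 1995). Assume $2k\le n$ and consider a sample of size $m$.

If $m\le k$, retain the whole sample.

If $k<m<2k$, use (2) with $\lceil m/2\rceil$ in place of $k$. Its left side is at least

$$\frac{2^{m/2}}{m+1}\ge\frac{2^{r/2}}{2n}=3n^2\ln(8|X|),$$

which suffices because $m\le n$.

If $2k\le m\le n$, then $k/m\in[\alpha,1/2]$, so $m\psi(k/m)\ge k-\alpha m\ge r$. By (1), the left side of (2) is at least $2^r/(2n)$, which again suffices.

Finally, Lemma 3.3 extends (2) from $m=n$ to every $m>n$. ■

**Theorem 3.5 (Optimal size for orthant comparability)**

*(a) The least size of a scheme for $\mathcal C_d$ is $\alpha d+\Theta(\log d)$.*

*(b) For fixed $C\ge4$, the same reconstruction compresses every realizable sample with $|S|\ge Cd$ to at most $d/\log C+O(\log d)$ examples.*

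**Proof** (a) For the upper bound, apply Theorem 3.4 with $n=d-1$ and $|X|<3^d$.

For the lower bound, the $n$ patterns $e_1+e_i$, $2\le i\le d$, are shattered, because their labels record the products $\sigma_1\sigma_i$. Distinct labellings of them need distinct retained sets. A scheme of size $k\le n/2$ therefore satisfies

$$2^n\le\sum_{j\le k}\binom nj2^j\le2^{k+1}\binom nk\le\frac{2^{nH(k/n)+k+1}}{\sqrt k}.$$

Here consecutive summands at least double, and the last step is (1). By concavity,

$$\psi'(\alpha)(k-\alpha n)\ge n\psi(k/n)\ge\tfrac12\log k-1 .$$

Since $\psi'(\alpha)>0$, this gives first $k=\Omega(n)$ and then $k\ge\alpha n+\Omega(\log n)$.

(b) Take $k=1+\lceil(d+4\log d)/\log C\rceil$, which is at most $d$ for large $d$. If $m\ge Cd$, then

$$\frac1m\binom mk=\frac1k\binom{m-1}{k-1}\ge\frac{C^{k-1}}k\ge2^dd^3.$$

This implies (2) for large $d$. ■

The lower bound in (a) applies to every class shattering $n$ points. Among classes of $2^n$ concepts with $\log\log|X|=o(n)$, the Boolean cube is therefore asymptotically the hardest to compress.

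If only positive examples may be retained, the $2^{d-1}$ labellings above use every subset of the shattered set. Pan's bound $d-1$ is thus exactly optimal under that restriction.

## 4 Proper reconstruction

**Theorem 4.1 (Proper compression)** *Every proper scheme for $\mathcal C_d$ has size at least $(d-2)/4$, even on positive samples of support three. Samples whose negative supports have size at most two admit a proper scheme of size $d/4+O(\log d)$.*

**Proof** Let $t=\lfloor(d-1)/2\rfloor$. For each $i\le t$, choose one of the four patterns with support $\{1,2i,2i+1\}$ and label it positive. All $4^t$ resulting samples are realizable, and each concept fits exactly one of them. Together they have at most $2^t4^k$ subsets of size at most $k$. A proper scheme therefore needs $k\ge t/2\ge(d-2)/4$.

For the upper bound, let $n=d-1$ and use only rule (b) of Lemma 3.2. Identify signs with $\mathbb F_2$. A positive example, or a negative example of support two, imposes affine equations on the direction. Thus $I(J)$ is the dimension of the span of the corresponding linear forms.

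The increase in this dimension caused by a given example can only decrease as $J$ grows, so $\beta_t$ is nonincreasing. Since $\sum_{t<m}\beta_t\le n$, we get $\mathbb E[I(S)-I(K_{k'})]\le(1-k'/m)n$ for every $k'\le m$. By Jensen's inequality and Lemma 3.1, $k'$ examples suffice whenever

$$\binom m{k'}2^{-(1-k'/m)n}\ge m\ln(8|X|). \tag{3}$$

Let $d$ be large, $u=\lceil4\log d\rceil$ and $k=\lceil n/4\rceil+9u$. Retain samples of size at most $k$ in full. For $k<m\le n$, put $k'=\min\{k,m-u\}$ and $y=1-k'/m$. Then $k'\ge n/4+8u$, $my\ge u$ and $n\le4m$.

If $y\le1/32$, then

$$\log\binom m{k'}-ny\ge my\log(1/y)-4my\ge u.$$

If $y>1/32$, the inequality $H(y)\ge4y(1-y)$ gives

$$mH(y)-ny\ge(4k'-n)y\ge u.$$

In both cases the left side of (3) is at least $d^4/\sqrt{8d}$, which suffices. At $m=n$ we have $k'=k$, so Lemma 3.3 covers all larger samples. ■

Since $\alpha<1/4$, properness has a cost even on samples for which a consistent direction is easy to find.

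## 5 A lower bound for efficient schemes

### 5.1 Refutation hypotheses

A random formula of density $\Delta$ on $\nu$ variables has $\Delta\nu$ independent clauses. Each is a uniform tuple of literals on distinct variables. An NAE clause is satisfied when its literals are not all equal.

**Definition 5.1 (Hardness of refutation)** *A refuter is a randomized polynomial-time algorithm that rejects each satisfiable formula with probability at most $1/4$, and rejects a random formula with probability $1-o(1)$. A problem is hard to refute if it has no refuter at any constant density.*

For 3-SAT, this is the hypothesis of Feige (2002) in a form allowing bounded-error algorithms. For NAE-4-SAT, it is supported by the sum-of-squares lower bounds of Kothari et al. (2017), since the satisfying assignments of a clause support a three-wise uniform distribution. Both hypotheses are unproved.

**Theorem 5.2 (Conditional computational gap)** *Fix $\eta>0$ and $C\ge1$.*

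*(a) If NAE-4-SAT is hard to refute, no efficient scheme retains at most $(1/3-\eta)d$ examples from every realizable sample with $|S|\ge Cd$, for all large $d$. This holds even when every support has size four.*

*(b) If 3-SAT is hard to refute, the same conclusion holds with $(1/4-\eta)d$ and supports of size five.*

### 5.2 Hiding a formula behind positive paths

Fix $s\in\{4,5\}$ and an integer $L\ge3$. Given an NAE-$s$ formula with $\nu$ variables and $m=\Delta\nu$ clauses, set

$$q=L(s-1)+1,\qquad d=q\nu,\qquad p=L\nu .$$

Choose uniform signs $\tau\in\{-1,1\}^d$. Cut a uniformly random ordering of $[d]$ into $\nu$ blocks of length $q$, one for each variable.

Cover each block by a path of $L$ intervals of length $s$, with consecutive intervals sharing one coordinate. The restrictions of $\tau$ to these intervals form a set $P$ of $p$ positive examples.

For a clause with literals $\gamma_1x_{v_1},\dots,\gamma_sx_{v_s}$, choose a uniform coordinate $i_j$ in the block of each $v_j$. Create the negative example with entries $\gamma_j\tau_{i_j}$ at these coordinates and zero elsewhere. Call the resulting examples $N_1,\dots,N_m$.

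If $x$ satisfies the formula, set $\sigma_i=x_v\tau_i$ on the block of $v$. This direction fits the whole sample.

**Lemma 5.3 (Random formulas give incompressible samples)** *Fix $\Delta\ge2qe^{9q}$ and any reconstruction map $\rho$. For a random formula, the following event has probability $O(e^{-d})$: there are a subsample $K$ with $|K|\le p-2\nu$ and a set $D\subseteq[m]$ with $|D|\le\nu$, such that $\rho(K)$ accepts all of $P$ and rejects every $N_i$ with $i\notin D$.*

**Proof** Let $Z$ be the set of patterns of support size $s$, so $|Z|\le(2d)^s/s!$. We compare the construction with the *independent model*, in which all $p+m$ patterns are independent and uniform on $Z$.

Fix a possible value $P_0$ of $P$. An ordering and signing producing $P_0$ are determined by four choices: the assignment of paths to variables, the starting end of each path, the order within each support, and one sign per path. Hence

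$$\mathbb P(P=P_0)\le\frac{\nu!\,4^\nu(s!)^p}{d!\,2^d}.$$

In the independent model, the set of positives equals $P_0$ with probability $p!/|Z|^p$. Since $sp=d+p-\nu$, the ratio of the two probabilities is at most

$$\frac{(4\nu)^\nu(2d)^{d+p-\nu}}{(2d/e)^d(p/e)^p}
=\Bigl(\frac{2\nu}d\Bigr)^{\nu}e^d\Bigl(\frac{2ed}p\Bigr)^p\le e^{3d}.$$

Given the ordering and signing, the negatives are independent and uniform on the patterns meeting $s$ distinct blocks. These form a fraction at least $1-s^2/\nu$ of $Z$, and $(1-s^2/\nu)^{-m}=O(1)$. Thus any event concerning $(P,N_1,\dots,N_m)$ has probability at most $O(e^{3d})$ times its probability in the independent model.

Now work in that model, extending $\rho$ arbitrarily to contradictory inputs. Fix the indices $A\subseteq[p]$ and $B\subseteq[m]$ of the retained examples. Fix also $D$, which we may take disjoint from $B$. Put $a=p-|A|$ and $b=|B|+|D|$. The size restrictions give $b+\nu\le a\le d$.

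Condition on the retained examples, and let $\varepsilon$ be the fraction of $Z$ accepted by $\rho(K)$. The required labels are all correct with probability at most

$$\varepsilon^a(1-\varepsilon)^{m-b}\le\Bigl(\frac a{m-b}\Bigr)^a\le\Bigl(\frac{2d}m\Bigr)^{b+\nu}.$$

Summing over $A$, $B$ and $D$ gives at most

$$2^p\Bigl(\frac{2d}m\Bigr)^\nu\Bigl(1+\frac{4d}m\Bigr)^m\le e^{5d}\Bigl(\frac{2q}\Delta\Bigr)^\nu\le e^{-4d}.$$

Multiplying by $O(e^{3d})$ proves the lemma. ■

**Proof of Theorem 5.2** Suppose that an efficient scheme has the stated size $(1/(s-1)-\eta)d$. Choose $L$ so large that this is at most $(L-2)\nu=p-2\nu$. Then choose an integer $\Delta\ge\max\{2qe^{9q},Cq+1\}$.

Given an NAE-$s$ formula, construct its sample, and accept if it has fewer than $Cd$ distinct patterns. Otherwise run the compressor for four times its expected-time bound. Accept exactly when it returns a subsample of at most $p-2\nu$ examples whose reconstruction fits the sample.

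A satisfiable formula is rejected with probability at most $1/4$, by Markov's inequality. For a random formula, two negatives coincide with probability $O(m^2/|Z|)=o(1)$. Lemma 5.3 therefore shows that the formula is rejected with probability $1-o(1)$. This remains true after deleting any set of at most $\nu$ clauses. Taking $s=4$ proves (a).

For (b), start with a random 3-SAT formula of a much larger constant density $\Delta'$. Put its clauses into $2\nu$ queues according to their first literals. Extend each queue by independent random dummy clauses with that first literal.

Repeat the following step $m$ times. Choose a uniform literal $\ell$, and remove the next clauses $(\ell\vee a\vee b)$ and $(\bar\ell\vee a'\vee b')$ from their queues. Form the clause

$$\operatorname{NAE}(\ell,a,b,\bar a',\bar b').$$

The two removed clauses imply this one: five false entries violate the first, and five true entries violate the second. If its variables are not distinct, replace it by a fresh uniform NAE-5 clause. The resulting $m$ clauses are independent and uniform.

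Delete every clause that was replaced or used a dummy. What remains is satisfiable whenever the input is. The expected number of replacements is $O(1)$. The number of dummies used is $\sum_\ell(Y_\ell-Y'_\ell)_+$, where

$$Y_\ell\sim\operatorname{Bin}(\Delta\nu,1/\nu),\qquad Y'_\ell\sim\operatorname{Bin}(\Delta'\nu,1/(2\nu))$$

are the demand and supply of queue $\ell$. For sufficiently large $\Delta'$, this sum has expectation at most $\nu/4$. Changing one input clause or one chosen literal changes it by at most two. By the bounded differences inequality, it is at most $\nu/2$ with probability $1-o(1)$.

Thus at most $\nu$ clauses are deleted with probability $1-o(1)$. The test above, with $s=5$, is then a refuter for 3-SAT. ■

## 6 Efficient compression

Our efficient schemes first produce a set $K_0$ and a bit string. The next lemma replaces the string by additional examples. It needs no shared randomness.

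**Lemma 6.1 (Carrying a message in a subsample)** *Fix $0<\eta\le1/10$ and let $d$ be large. There is a deterministic polynomial-time decoder with the following property. Suppose we are given:*

- *disjoint samples $K_0$ and $R$, where $M=|R|\le d^5$ and $R$ has at least $d^{3/4}$ examples of each label;*
- *an integer $k$ with $\sqrt d\le k\le\min\{d,M/2\}$;*
- *a message of at most $(1-\eta)\log\binom Mk$ bits.*

*Then one can find, in expected polynomial time, a set $K$ that decodes to the message, with $K_0\subseteq K\subseteq K_0\cup R$ and $|K|\le|K_0|+k+O(d^{2/3})$. It has at least two examples of each label.*

**Proof** The encoding has three layers. Each later layer tells the decoder how to read the preceding one.

*The message.* Put $\delta=\eta/12$, $\Gamma=100/\delta^2$ and $x=k/M$. Define

$$b=\Bigl\lceil\frac{\Gamma\log d}{\log(1/x)}\Bigr\rceil,\qquad B=\lfloor k/b\rfloor,\qquad \ell=\lceil(1-3\delta)b/x\rceil,\qquad E=\frac{bH(x)}x .$$

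Then $b/x\ge\Gamma\log d$ and $\max\{2b,\Gamma\log d\}\le E=O(\log d)$. On $[\ell,b/x]$, the function $t\mapsto tH(b/t)$ has derivative $\log(t/(t-b))\le6x$. Thus $\ell H(b/\ell)\ge E-18\delta b\ge(1-9\delta)E$. By (1),

$$2^{(1-10\delta)E}\le\binom\ell b\le2^E .$$

Set $v=\lfloor(1-11\delta)E\rfloor$. For large $d$ we have $Bv\ge(1-\eta)MH(x)$, so the message fits into $B$ blocks of $v$ bits.

Encode patterns as integers below $3^d$. A nonzero difference of two such integers has fewer than $2d$ prime divisors. Hence some prime below $d^{12}$ gives the patterns of $R$ distinct residues. Choose also a prime $B'\in[(1+\delta)B,(1+2\delta)B]$.

Draw two independent hash functions on the residues, $g$ with values in $[B']$ and $h$ with values in $\mathbb F_2^v$. Each is uniform and $\lceil\log^2d\rceil$-wise independent. Random polynomials over finite fields provide such functions with descriptions of $O(\log^3d)$ bits. Draw also an independent uniform $y\in\mathbb F_2^v$. The decoder will read block $i\le B$ as

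$$y+\sum_{z\in K:\ g(z)=i}h(z). \tag{4}$$

Call an example of $R$ *spare* if $g(z)>B$. Spare examples do not affect (4). By Chebyshev's inequality, with probability $1-o(1)$ there are $\Omega(d^{3/4})$ of them with each label.

A sum of $t$-wise independent indicators with mean $\mu$ deviates by $\delta\mu$ or more with probability at most $e^{-\lfloor t/2\rfloor}$, provided $t\le\delta^2\mu/2$ (Schmidt et al., 1995). Each bucket $R\cap g^{-1}(i)$ has mean size at least $(1-2\delta)b/x$. Taking $t=\lfloor25\log d\rfloor$, we find that all buckets have at least $\ell$ members with probability $1-o(1)$.

Condition on such a $g$, and fix $\ell$ members of a bucket. The sums of $h$ over their $b$-subsets are uniform and pairwise independent. By Chebyshev's inequality, any fixed vector is missed with probability at most

$$2^v\Big/\binom\ell b\le2^{-\delta E}\le d^{-2}.$$

The vector needed to make (4) equal the message block is uniform and independent of $h$, because of $y$. So, with probability $1-o(1)$, every bucket $i\le B$ has a suitable $b$-subset. Exhaustive search finds these subsets in polynomial time. Add them to $K_0$, using at most $k$ examples. If any of the preceding events fails, draw the hashes again.

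*The hash descriptions.* The primes, $g$, $h$, $y$, $B$, $v$ and the message length fit into $w=\lceil\log^4d\rceil$ bits. Consider the functions

$$f(z)=\Bigl(\bigl(a\,((z\bmod p)\bmod p')+a'\bigr)\bmod p'\Bigr)\bmod w,$$

where $p$ is among the first $8dw^2$ primes, $p'$ is among the first $w^3$ primes, $1\le a<p'$ and $0\le a'<p'$. There are $d(\log d)^{O(1)}$ such functions.

Choose the parameters uniformly in this order. For two distinct patterns, each of the first two reductions causes a collision with probability at most $1/(4w^2)$, by counting prime divisors. The final step does so with probability at most $1/w$ (Carter and Wegman, 1979).

Fix $4w^2$ spare examples. For some $f$, two independent uniform members of this set collide with probability at most

$$\frac1w+\frac3{4w^2}<\frac1{w-1}.$$

By Cauchy–Schwarz, this $f$ takes all $w$ values on the set. Find it by enumeration. Then add at most $w$ spare examples so that the parities of $|K\cap f^{-1}(i)|$ spell the $w$ description bits.

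*The choice of $f$.* Write the index of $f$ as two digits in base $U=\lceil d^{2/3}\rceil$, one digit for each label. For each label, add between $1$ and $U$ pairs of unused spare examples with that label, where the two members of a pair have equal $f$-values. Enough such pairs exist, and they preserve all the parities. Choose their number so that half the count of that label in $K$, rounded down, equals the required digit modulo $U$.

The decoder obtains $f$ from the two label counts, the hash descriptions from the parities, and the message from (4). ■

**Theorem 6.2 (Efficient schemes)** *For every $\eta>0$ there are a constant $C$ and an efficient scheme for $\mathcal C_d$ such that, for large $d$:*

*(a) every realizable sample is compressed to at most $(1/2+\eta)d$ examples;*

*(b) every realizable sample with $|S|\ge Cd$ is compressed to at most $(1/3+\eta)d$ examples.*

**Proof** Assume $\eta\le1/10$. We prove the bounds with $5\eta$ in place of $\eta$.

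*Common steps.* Reconstruction always uses the stored labels on $K$. Each construction below produces a set $K_0$ and a message, whose first two bits identify the construction.

Suppose that $S\setminus K_0$ has fewer than $d^{3/4}$ examples of some label. Then retain all examples of that label instead; there are at most $|K_0|+d^{3/4}$. If the other label occurs in $S$, add at most one example of it so that $|K|\bmod2$ equals that other label. Whenever some label occurs at most once in $K$, reconstruction predicts $|K|\bmod2$ outside $K$. This fits $S$.

Otherwise apply Lemma 6.1. Take $R\subseteq S\setminus K_0$ of size $M=\min\{|S\setminus K_0|,d^5\}$, with at least $d^{3/4}$ examples of each label.

Each construction starts with a greedy pass with a parameter $r\in\{2,3\}$. Beginning with $J=\varnothing$, scan the positives in lexicographic order and add $z$ to $J$ when $\operatorname{rk}_J(z)\ge r$. If the final $J$ has $c$ components, then $|J|\le(d-c)/r$.

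The same pass on any $K$ with $J\subseteq K\subseteq S$ returns $J$, so reconstruction knows $J$. Every positive in $S$ has final rank less than $r$. Reconstruction therefore rejects patterns of rank at least $r$, and it remains to label those of smaller rank.

(a) Take $r=2$, and let $T$ be the set of examples in $S\setminus J$ of rank at most one.

If $|T|<c+2\eta d$, let $K_0$ consist of $J$ and the examples carrying the less frequent label in $T$. Send the other label as the message, with $k=\lceil\sqrt d\rceil$. Reconstruction assigns that label to unretained patterns of rank at most one.

Otherwise let $K_0=J$. By Lemma 2.1, each example of $T$ imposes at most one parity equation on $u_1,\dots,u_c$. Solve these equations and send the $c$ signs. Reconstruction uses this direction on patterns of rank at most one. Take $k=\lfloor c/2+\eta d\rfloor$. Since $M\ge2k$, Lemma 6.1 carries at least $(1-\eta)(2k-O(\log d))\ge c+2$ bits.

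In both cases at most $d/2+\eta d+o(d)$ examples are retained.

(b) Take $r=3$. By Lemma 2.1, the examples of rank at most two impose parity equations and NAE clauses on three literals. The clauses all come from negative examples.

Eliminate the parity equations by substitution. Assign unit vectors to the remaining variables, and opposite vectors to their negations. For each clause with literal vectors $v_1,v_2,v_3$, require

$$\|v_1+v_2+v_3\|^2\le1.$$

The target direction makes this semidefinite program feasible. Solve it in polynomial time, allowing additive error $10^{-3}$ in these inequalities.

A random hyperplane separates unit vectors $v,v'$ with probability at least $0.878(1-\langle v,v'\rangle)/2$ (Goemans and Williamson, 1995). A satisfied clause has two separated pairs, and an unsatisfied clause has none. Each clause is therefore satisfied with probability at least

$$\frac{0.878}4\Bigl(3-\sum_{i<i'}\langle v_i,v_{i'}\rangle\Bigr)\ge0.878\Bigl(1-\frac{10^{-3}}8\Bigr)>\frac78 .$$

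The strict margin allows finite-precision sampling. Every rounded direction fits all the positives and all the parity equations.

Put $m=\min\{|S|,d^5\}$ and draw

$$j=\Bigl\lceil\tfrac13\log\frac m{\eta d}\Bigr\rceil$$

independent rounded directions. Call a negative example of rank at most two a *survivor* if all $j$ directions accept it. If $|S|\le d^5$, the expected number of survivors is at most $m8^{-j}\le\eta d$. If $|S|>d^5$, a union bound over the at most $d^3$ distinct clauses shows that a survivor exists with probability at most $1/d$. In either case, after an expected constant number of attempts, there are at most $2\eta d$ survivors.

Let $K_0$ consist of $J$ and the survivors. Send the $j$ directions, using $c$ bits each. Reconstruction accepts an unretained pattern of rank at most two exactly when all these directions accept it. This fits $S$.

Take $k=\lceil c/3+2\eta d\rceil\le d$. For large $C$ we have $M\ge m/2\ge2k$. Writing $\Lambda=\log(m/(2d))$, Lemma 6.1 carries at least

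$$(1-\eta)k\log(M/k)\ge(c/3+\eta d)\Lambda$$

bits. The message has length at most

$$\frac c3\bigl(\Lambda+\log(1/\eta)+4\bigr)+2 .$$

Since $\Lambda\ge\log(C/2)$, the message fits when $C$ is large in terms of $\eta$. The number of retained examples is at most

$$\frac{d-c}3+2\eta d+\frac c3+2\eta d+o(d)\le\Bigl(\frac13+5\eta\Bigr)d. \qquad ■$$

## 7 Conclusion and open problems

The compression bound $d-1$ for orthant comparability can be lowered to $\alpha d+\Theta(\log d)$ and no further. The same constant is optimal for finite classes in terms of their cardinality, provided $\log\log|X|=o(\log|\mathcal C|)$. On samples with at least $Cd$ patterns, the unrestricted constant tends to zero as $C$ grows. If NAE-4-SAT is hard to refute, the efficient constant tends to exactly $1/3$.

Three questions remain. We do not know whether efficient size $(1/3+\eta)d$ is attainable on all samples; only those with $O(d)$ distinct patterns are unresolved. The optimal proper size is open when negative supports are unrestricted. Finally, we do not know whether the term $\log\log|X|$ can be removed from Theorem 3.4.
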